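# A Short Runtime Analysis of Population-Based Co-evolution on the Diagonal Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-evolutionary algorithms (CoEAs) can search for maximin solutions of games that report only who won. Their analysis is difficult because each population determines the selection pressure on the other. Lehre and Lin (2025) give a polynomial runtime bound for the Pairwise Dominance CoEA (PDCoEA) on the DIAGONAL game, assuming that the two populations overlap in every generation.

This paper proves their theorem directly, with Chernoff's and Markov's inequalities as the only tools. We show that pairwise dominance reproduces an individual at a rate determined by the square of its win rate. One consequence of this formula shows both that progress is kept and that improvements spread. The argument needs a weaker assumption, allows any initialisation, and lowers the bound from $O(\lambda n(\lambda^2+n^2))$ to $O(\lambda n\log\lambda)$, for population size $\lambda$ and problem size $n$.

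## Introduction

In many maximin problems, a design can be judged only by the tests it passes, and a test only by the designs it defeats. Since the work of Hillis (1990) on sorting networks, CoEAs have approached such problems by evolving designs and tests against each other. The method depends on an arms race. If one population gets far ahead, all games have the same outcome and selection receives no information. This failure is called loss of gradient or disengagement (Watson and Pollack 2001; Cartlidge and Bullock 2004).

DIAGONAL is a minimal model of such a race. The main result of Lehre and Lin (2025, Theorem 4) states that the PDCoEA solves it within $rd\lambda n(\lambda^2+n^2)$ interactions with probability at least $1-1/r$, for a constant $d$. It requires a small constant mutation rate, $c\log n\le\lambda\in\mathrm{poly}(n)$, initial strings with $n/2$ ones, and an overlap assumption called (A | G2a).

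**Related Work:** Lehre (2022) introduced the PDCoEA and a level-based theorem for co-evolution, extending the single-population theorem of Corus et al. (2018). Lehre and Lin (2024) introduced DIAGONAL and analysed a $(1,\lambda)$-CoEA on it. The only earlier analysis of the PDCoEA on DIAGONAL that we know is that of Lehre and Lin (2025). It refines the co-evolutionary level-based theorem and checks its conditions in five lemmas, with separate arguments for the current level and the next.

We borrow three ideas. Measuring progress by a product of two population fractions is due to Lehre (2022). Levels that advance the two populations in turn appear in Lehre and Lin (2025). The scheme of keeping a level, seeding the next and letting the seed multiply is standard for non-elitist populations (Lehre 2011; Doerr and Kötzing 2021).

**Our Contributions:** We give a self-contained proof of the theorem of Lehre and Lin that uses no level-based theorem, drift theorem or potential function. The simplification has two sources. First, the selection probabilities have an exact one-line formula (Lemma 1). Second, once both populations are placed on a common scale, a single inequality covers every level, current or next, even or odd (Lemma 2). We obtain an $O(\lambda n\log\lambda)$ bound for as long as the populations do not disengage (Theorem 1), and the original theorem follows (Theorem 2). For polynomial $\lambda$, our bound has the order $O(\lambda n\log n)$ that Lehre and Lin conjectured to hold under suitable conditions.

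## Preliminaries & Problem

**Notations:** Throughout, $n\ge2$ and $|z|_1$ is the number of ones in $z\in\{0,1\}^n$. A population is a list of $\lambda$ strings, and its members are counted with multiplicity. We use the following Chernoff bound (Mitzenmacher and Upfal 2005, Theorem 4.5). If $Z\sim\mathrm{Bin}(\lambda,m)$ and $0<\varepsilon<1$, then

$$\Pr\bigl(Z\le(1-\varepsilon)\lambda m\bigr)\le e^{-\varepsilon^2\lambda m/2}.\tag{1}$$

**DIAGONAL Games:** A design $x\in\{0,1\}^n$ plays against a test $y\in\{0,1\}^n$. If $|y|_1\le|x|_1$, the payoff is $g(x,y)=1$ and $x$ *beats* $y$. Otherwise $g(x,y)=-1$ and $y$ *beats* $x$. The target is the optimum $(1^n,1^n)$.

**Ranks:** Give a design $x$ the *rank* $2|x|_1+1$ and a test $y$ the rank $2|y|_1$. Opponents never have equal ranks, and the higher rank wins.

**Definition 1.** Let $P$ be a population of designs and $Q$ a population of tests. For an integer $k\ge0$, *side $k$* is $P$ if $k$ is odd and $Q$ if $k$ is even. Let $u_k$ be the fraction of side $k$ with rank at least $k$, and put

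$$w_k:=1-u_{k+1},\qquad \pi_k:=u_ku_{k+1}.$$

Thus $w_k$ is the fraction of opponents that an individual of rank $k$ beats, and $\pi_k$ is the fraction of pairs in $P\times Q$ with both ranks at least $k$. In particular, $1=\pi_0\ge\pi_1\ge\cdots$, and $P\times Q$ contains the optimum exactly when $\pi_{2n}>0$.

## The Co-evolutionary Algorithm

**Algorithm 1: PDCoEA (Lehre 2022).** The parameters are the population size $\lambda$ and the mutation rate $\chi$. Step $t$ creates $(P_{t+1},Q_{t+1})$ from $(P_t,Q_t)$ by performing the following interaction independently for $i=1,\dots,\lambda$.

1. Draw $x_1,x_2$ from $P_t$ and $y_1,y_2$ from $Q_t$, uniformly and independently.
2. Select $(x_1,y_1)$ if $g(x_1,y_2)\ge g(x_1,y_1)\ge g(x_2,y_1)$, and $(x_2,y_2)$ otherwise.
3. Flip each bit of the selected pair independently with probability $\chi/n$, and store the result as $(P_{t+1}(i),Q_{t+1}(i))$.

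The *runtime* is $T:=\lambda\min\{t\mid(1^n,1^n)\in P_t\times Q_t\}$.

### Characteristic Lemmas of Pairwise Dominance

The first two lemmas hold for arbitrary populations. All proofs are given in full in the appendix.

**Lemma 1.** *Let $w(z)$ be the fraction of the opposing population that $z$ beats. In one interaction, a given member $z$ of either population is selected with probability*

$$\frac{1+w(z)^2-\overline{w^2}}{\lambda},$$

*where $\overline{w^2}$ is the mean of $w(\cdot)^2$ over the population of $z$.*

Lemma 1 says that selection follows a discrete replicator equation (see Hofbauer and Sigmund 1998), with the squared win rate as fitness. Now let $s_k$ be the probability that the member selected from side $k$ has rank at least $k$.

**Lemma 2.** *For every $k\ge0$, we have $s_k\ge u_k$ and*

$$s_ks_{k+1}\ge\bigl(1+\min\{w_k,w_{k+1}\}^3\bigr)\pi_k.$$

The reason is that every game between two individuals of rank at most $k$ has a loser, and each such loss favours the high ranks on the loser's side. Because we track a product, we never need to know which side loses.

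## PDCoEA Solves Diagonal Efficiently While Engaged

### The Assumption

Let $A_j$ and $B_j$ be the sets of designs and tests with exactly $j$ ones. For even $j$, Lehre and Lin (2025) use the level $A_j\times(B_j\cup B_{j+1})$. Their *current level* is the highest level holding at least a fraction $\gamma_0$ of the pairs. Assumption (A | G2a) requires, in each generation, that at least a fraction $\alpha$ of $Q$ lies in $B_j$, where $j$ is the current level and $\alpha\in(0,1)$ is a constant independent of $\chi$. They take $j$ even without loss of generality; for odd $j$, the populations exchange roles.

Their theorem also requires $\gamma_0\ge(\sqrt{4\alpha(1+\delta)+1}-1)/(2\alpha)$ for some $\delta\in(0,\alpha)$. This says that $\alpha\gamma_0^2+\gamma_0\ge1+\delta$, so $\gamma_0>1/2$. With $a:=\min\{\alpha,1/2\}$, the assumption therefore implies the following, which is also how they explain it in words.

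> **(A)** For some $j$, at least a fraction $a$ of $P$ lies in $A_j$ and at least a fraction $a$ of $Q$ lies in $B_j$.

Their paper also writes the current level using the sets $A_j\times B_j$, in which case (A) is immediate. We need less than (A).

**Definition 2.** Fix constants $\eta,\beta\in(0,1/2]$. The populations $P,Q$ are *engaged* if, for every $k\ge0$, we have $w_k\ge\eta$ or $u_k\ge\beta$.

Engagement fails only when nearly all of one population lies below a rank that itself loses to most opponents. Condition (A) implies engagement with $\eta=\beta=a$, because it gives $u_k\ge a$ for $k\le2j+1$ and $w_k\ge a$ for $k\ge2j+2$. The converse is false. For example, the populations are engaged when $P\subseteq A_j$ and $Q\subseteq B_{j+1}$, that is, when the tests have just overtaken the designs. Engagement does not restrict where the populations are or in which direction they move.

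**Remark.** Since (A | G2a) refers to the layer $B_j$ of the current level, we read it as presupposing that each generation has such a level. This cannot instead be drawn from Lemma 8 of Lehre and Lin (2025). As printed, that lemma would keep an offspring of the initial designs in $A_{n/2}$ with probability at least $(1+\chi e^{-\chi}/7)^{-1/2}\ge1-\chi/14$. But exactly one bit flips with probability at least $\chi(1-\chi)$, which exceeds $\chi/14$ for small $\chi$.

### Ensuring Growth in One Step

From now on, let

$$\varepsilon:=\eta^3/8,\qquad\gamma:=\beta/4,\qquad\theta:=\varepsilon^2/2,\qquad c:=2/(\theta\gamma).$$

Assume that $\chi\in(0,\varepsilon]$ is constant and that $\lambda\ge c\ln n$.

Let $m_k$ be the probability that a given offspring on side $k$ has rank at least $k$, and mark quantities of the next generation with a prime. Then $\lambda u_k'\sim\mathrm{Bin}(\lambda,m_k)$. We say that *$k$ falls short* in a step if $u_k'\le(1-\varepsilon)m_k$. By (1),

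$$\Pr(k\text{ falls short})\le e^{-\theta\lambda m_k}.\tag{2}$$

**Lemma 3.** *If $P,Q$ are engaged, then the following hold for every $k\ge0$.*

*(a) Both $m_k$ and $m_{k+1}$ are at least $\min\{\pi_k,\gamma\}$.*

*(b) If neither $k$ nor $k+1$ falls short, then $\pi_k'\ge(1+\varepsilon)\min\{\pi_k,\gamma\}$.*

*(c) If $\pi_k\ge\gamma$ and $k<2n$, then $m_{k+2}\ge q_k:=\gamma\chi(2n-k)/(4n)$.*

Part (b) does two jobs: a fraction $\pi_k$ that has reached $\gamma$ stays at least $\gamma$, and a smaller one grows geometrically. Part (c) supplies the mutant from which growth starts.

### Ensuring Progress Through the Levels

Define the *level* of generation $t$ as $\ell_t:=\max\{k\mid\pi_k\ge\gamma\}$. Let

$$\tau:=\min\{t\mid P_t\times Q_t\text{ contains the optimum, or }P_t,Q_t\text{ are not engaged}\}.$$

Call step $t$ *bad* if $\ell_t$ or $\ell_t+1$ falls short in it. Let $\sigma$ be the smaller of $\tau$ and the first time $t+1$ such that step $t$ is bad.

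**Lemma 4.** *There is a constant $K=K(\eta,\beta,\chi)$ such that $\mathrm E(\sigma)\le Kn\ln\lambda$ for all initial populations.*

Bad steps are so rare that $\sigma$ usually equals $\tau$. This gives our main bound.

**Theorem 1.** *Let $\eta,\beta\in(0,1/2]$ and $\chi\in(0,\eta^3/8]$ be constants, and let $\lambda\ge c\ln n$ with $c$ as above. There is an integer $t_0=O(n\log\lambda)$ such that, for all initial populations and all integers $h\ge0$,*

$$\Pr(\tau>ht_0)\le2^{-h}.$$

*In particular, the probability that the populations are engaged in every generation before the optimum is found, and yet $T>h\lambda t_0$, is at most $2^{-h}$.*

Assumption (A | G2a) cannot hold surely, since mutation can create any pair of populations. We therefore treat it as an event. With $h=\lceil\log_2r\rceil$, Theorem 1 already bounds by $1/r$ the probability that the assumption holds and the original runtime bound fails. There is enough room to prove the original bound even *conditionally* on the assumption, which is the stronger statement.

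**Theorem 2** (Theorem 4 of Lehre and Lin 2025)**.** *For every $\alpha\in(0,1)$ there are $c,\chi_0>0$ such that, for every constant $\chi\in(0,\chi_0]$, there is $d>0$ with the following property. Run Algorithm 1 on DIAGONAL with $\lambda\ge c\ln n$, where every initial string has $n/2$ ones. Let $\mathcal A$ be the event that (A | G2a) holds, with $\gamma_0$ as above, in every generation before the optimum is found. Then, for all $r>0$,*

$$\Pr\bigl(T\le rd\lambda n(\lambda^2+n^2)\bigm|\mathcal A\bigr)\ge1-1/r.$$

## Conclusion and Discussion

On DIAGONAL, pairwise dominance favours the pairs above any threshold, provided that both populations have some members below it. Together with a Chernoff bound, this fact accounts for the arms race. No special initialisation or upper bound on $\lambda$ is needed for Theorem 1. Moreover, the admissible mutation rate depends only on $\eta$, so $\beta$ may be an arbitrarily small constant chosen after $\chi$.

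Like the original theorem, our runtime guarantee rests on an assumption about the run. What Theorem 1 proves unconditionally is that the PDCoEA either finds the optimum or disengages within $O(n\log\lambda)$ expected generations. We do not bound the probability of disengagement. Determining which population sizes make it unlikely remains open.

## References

Cartlidge, J.; and Bullock, S. 2004. Combating Coevolutionary Disengagement by Reducing Parasite Virulence. *Evolutionary Computation*, 12(2): 193–222.

Corus, D.; Dang, D.-C.; Eremeev, A. V.; and Lehre, P. K. 2018. Level-Based Analysis of Genetic Algorithms and Other Search Processes. *IEEE Transactions on Evolutionary Computation*, 22(5): 707–719.

Doerr, B.; and Kötzing, T. 2021. Multiplicative Up-Drift. *Algorithmica*, 83. arXiv:1904.05682.

Hillis, W. D. 1990. Co-evolving Parasites Improve Simulated Evolution as an Optimization Procedure. *Physica D*, 42(1–3): 228–234.

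Hofbauer, J.; and Sigmund, K. 1998. *Evolutionary Games and Population Dynamics*. Cambridge University Press.

Lehre, P. K. 2011. Fitness-Levels for Non-Elitist Populations. In *Proceedings of GECCO '11*, 2075–2082.

Lehre, P. K. 2022. Runtime Analysis of Competitive co-Evolutionary Algorithms for Maximin Optimisation of a Bilinear Function. In *Proceedings of GECCO '22*, 1408–1416. Extended version: arXiv:2206.15238.

Lehre, P. K.; and Lin, S. 2024. Overcoming Binary Adversarial Optimisation with Competitive Coevolution. In *Proceedings of PPSN XVIII*. arXiv:2407.17875.

Lehre, P. K.; and Lin, S. 2025. Towards Runtime Analysis of Population-Based Co-evolutionary Algorithms on Sparse Binary Zero-Sum Games. In *Proceedings of the AAAI Conference on Artificial Intelligence*, volume 39.

Mitzenmacher, M.; and Upfal, E. 2005. *Probability and Computing*. Cambridge University Press.

Watson, R. A.; and Pollack, J. B. 2001. Coevolutionary Dynamics in a Minimal Substrate. In *Proceedings of GECCO '01*, 702–709.

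## Appendix: Proofs

### Proof of Lemma 1

If $g(x_1,y_1)=1$, the selection test reads $g(x_1,y_2)=1$. Otherwise it reads $g(x_2,y_1)=-1$. So the first pair is selected exactly when its winner also beats the opponent in the second pair. This rule is symmetric in the two populations, and we may assume $z\in P$.

Given that $z$ is drawn as $x_1$, its pair is selected with probability

$$w(z)^2+\Pr(y_1\text{ beats }x_2\text{ and beats }z).$$

Given that $z$ is drawn as $x_2$, its pair is selected with probability

$$\Pr(x_1\text{ beats }y_1\text{ and loses to }y_2)+\Pr(y_1\text{ beats }x_1\text{ and loses to }z).$$

The last terms of the two expressions add up to $\Pr(y_1\text{ beats }x_1)$. Hence $z$ is selected with probability $(w(z)^2+C)/\lambda$, where $C$ does not depend on $z$. These probabilities sum to one, so $C=1-\overline{w^2}$. ∎

### Proof of Lemma 2

Let $S$ and $R$ be the ranks of two uniform members of side $k$, and let $V$ be the rank of a uniform member of the other side, all independent. By Lemma 1,

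$$s_k-u_k=\mathrm E\bigl(\mathbf 1_{S\ge k}\,(w_S^2-w_R^2)\bigr)=\mathrm E\bigl(\mathbf 1_{S\ge k>R}\,(w_S^2-w_R^2)\bigr),$$

because the terms with $S,R\ge k$ cancel by symmetry. When $S\ge k>R$, we have $w_S\ge w_k\ge w_R$, and so

$$w_S^2-w_R^2\ge w_k(w_k-w_R)=w_k\Pr(R<V<k\mid R).$$

Taking expectations, and then repeating the argument for $k+1$, gives

$$s_k\ge u_k\bigl(1+w_k\Pr(R<V<k)\bigr),\qquad s_{k+1}\ge u_{k+1}\bigl(1+w_{k+1}\Pr(V<R<k+1)\bigr).$$

By parity, $V\ne R$ and $V\ne k$. The two probabilities therefore add up to $\Pr(R\le k,\,V\le k)=w_{k+1}w_k$. Multiplying the two inequalities proves the lemma. ∎

### Proof of Lemma 3

We first show that

$$s_ks_{k+1}\ge(1+8\varepsilon)\min\{\pi_k,\gamma\}.\tag{3}$$

If $w_k,w_{k+1}\ge\eta$, this follows from Lemma 2, since $\eta^3=8\varepsilon$. Otherwise $w_i<\eta\le1/2$ for some $i\in\{k,k+1\}$. Then $u_{i+1}>1/2$, and $u_i\ge\beta$ by engagement. So $s_ks_{k+1}\ge\pi_k\ge\pi_i\ge\beta/2=2\gamma$, and (3) holds again.

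Mutation leaves a string unchanged with probability $(1-\chi/n)^n\ge1-\chi\ge1-\varepsilon$. Hence $m_i\ge(1-\varepsilon)s_i$ for every $i$. Also, since $\varepsilon\le1/64$,

$$(1-\varepsilon)^4(1+8\varepsilon)\ge(1-4\varepsilon)(1+8\varepsilon)\ge1+\varepsilon.$$

With (3), these give

$$(1-\varepsilon)^2m_km_{k+1}\ge(1+\varepsilon)\min\{\pi_k,\gamma\}.$$

This proves (b). It also proves (a), because $m_k,m_{k+1}\le1$.

For (c), the parent selected from side $k$ has rank at least $k$ with probability $s_k\ge u_k\ge\gamma$. A parent of rank exactly $k$ has at least $(2n-k)/2$ zeros. One of them flips, and no other bit does, with probability at least

$$\frac{2n-k}{2}\cdot\frac\chi n\,(1-\chi)\ge\frac{\chi(2n-k)}{4n}.$$

A parent of higher rank is copied with probability at least $1-\chi$, which is larger than this bound. In both cases the offspring has rank at least $k+2$. ∎

### Proof of Lemma 4

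Say that the run is *at $k$* at time $t$ if $t<\sigma$ and $\ell_t=k$. Before time $\sigma$, the level is below $2n$ and, by Lemma 3(b), never decreases. So the times at which the run is at $k$ form an interval.

Fix $k<2n$, and condition on any history in which the run is at $k$ at time $t$. Suppose that it is still at $k$ at time $t+i$, where $i\ge1$, and that $k+2$ has not fallen short in the $i$ steps in between. We claim that, at time $t+i$,

$$\pi_{k+1}\ge(1+\varepsilon)^{i-1}\gamma/\lambda.\tag{4}$$

For $i=1$, we have $u_{k+1}\ge\pi_k\ge\gamma$, while $u_{k+2}$ is positive and hence at least $1/\lambda$. Each later step starts with $\pi_{k+1}<\gamma$, because the level is $k$. In that step $k+1$ does not fall short, because the step is not bad. So Lemma 3(b), applied to $k+1$, multiplies $\pi_{k+1}$ by at least $1+\varepsilon$. This proves (4).

For $i=L:=1+\lceil\log_{1+\varepsilon}\lambda\rceil$, inequality (4) contradicts $\pi_{k+1}<\gamma$. Thus the run leaves $k$ within $L$ steps, unless $k+2$ falls short first.

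In the first of these steps, $m_{k+2}\ge q_k$ by Lemma 3(c). In step $t+i$, under the conditions of (4), Lemma 3(a) applied to $k+1$ gives $\lambda m_{k+2}\ge\gamma(1+\varepsilon)^{i-1}$. Multiplying the conditional probabilities given by (2), we find that the run leaves $k$ within $L$ steps with probability at least

$$\kappa\,(1-e^{-\theta\lambda q_k}),\qquad\text{where}\quad\kappa:=\prod_{i\ge0}\bigl(1-e^{-\theta\gamma(1+\varepsilon)^i}\bigr).$$

The constant $\kappa$ is positive, because $\sum_ie^{-\theta\gamma(1+\varepsilon)^i}$ converges.

This bound holds for every history, so it applies to successive blocks of $L$ steps. Since $1/(1-e^{-x})\le1+1/x$ for $x>0$, the expected time spent at $k$ is at most $(L/\kappa)(1+1/(\theta\lambda q_k))$. Summing over $k=0,\dots,2n-1$ and using $\lambda\ge c\ln n$, we obtain

$$\mathrm E(\sigma)\le\frac L\kappa\left(2n+\frac{4n(1+\ln(2n))}{\theta\gamma\chi\lambda}\right)=O(n\log\lambda).\qquad∎$$

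### Proof of Theorem 1

By Lemma 3(a) and (2), each step $t<\sigma$ is bad with conditional probability at most $2e^{-\theta\gamma\lambda}=2e^{-2\lambda/c}$. Summing over $t$, and using Lemma 4 and $n\le e^{\lambda/c}$, gives

$$\Pr(\sigma<\tau)\le2e^{-2\lambda/c}\,\mathrm E(\sigma)\le2Ke^{-\lambda/c}\ln\lambda.$$

This is at most $1/4$ once $\lambda$ exceeds a constant. For $t_0:=\lceil4Kn\ln\lambda\rceil$, Markov's inequality then yields

$$\Pr(\tau>t_0)\le\Pr(\sigma>t_0)+\Pr(\sigma<\tau)\le1/2.$$

Only finitely many pairs $(n,\lambda)$ remain. Enlarging the constant in $t_0$ gives $\Pr(\tau>t_0)\le1/2$ for them too, because every step creates the optimum with probability at least $(\chi/n)^{2n}$.

The bound holds for all initial populations, so the Markov property gives $\Pr(\tau>ht_0)\le2^{-h}$. Finally, $T=\lambda\tau$ whenever the populations are engaged in every generation before the optimum is found. ∎

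### Proof of Theorem 2

We may assume $r\ge1$. Apply Theorem 1 with $\eta=\beta=\min\{\alpha,1/2\}$ and $\chi_0=\eta^3/8$. Since (A | G2a) implies (A), and (A) implies engagement, we have $T=\lambda\tau$ on $\mathcal A$.

The initial populations satisfy (A | G2a), as all their pairs lie in $A_{n/2}\times B_{n/2}$. So $\mathcal A$ occurs whenever the first step creates the optimum, and $\Pr(\mathcal A)\ge(\chi/n)^{2n}$. For $h:=\lceil\log_2r+2n\log_2(n/\chi)\rceil=O(rn\log n)$, it follows that

$$\Pr(T>h\lambda t_0\mid\mathcal A)\le2^{-h}(n/\chi)^{2n}\le1/r.$$

Here $h\lambda t_0=O(r\lambda n\cdot n\ln n\ln\lambda)$, and $n\ln n\ln\lambda\le\max\{n,\lambda\}^2\le\lambda^2+n^2$. Hence $h\lambda t_0\le rd\lambda n(\lambda^2+n^2)$ for a constant $d=d(\alpha,\chi)$. ∎
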